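# A Short Proof of Strong Convergence of a Viscosity Method for Equilibrium Problems, Variational Inequalities and Infinitely Many Strict Pseudocontractions

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of A. Wang's strong convergence theorem for a viscosity method in Hilbert spaces. The theorem needs a correction: as printed, it can fail when one of the parameters $1-\alpha_n$, $\lambda_n$, $\mu_n$ tends to zero. We prove it whenever these parameters stay away from zero and, more generally, whenever the viscosity weights satisfy $\varepsilon_n=o((1-\alpha_n)\lambda_n^2)$ and $\varepsilon_n=o((1-\alpha_n)\mu_n)$. Neither $o$ can be replaced by $O$. The original conditions on the variation of the parameters are not needed. The proof uses no comparison of consecutive iteration maps, no limit of $W$-mappings and no distinction of cases.

## 1. Introduction

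Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$. Given $\kappa\in[0,1)$, one calls $S:C\to C$ a $\kappa$-*strict pseudocontraction* when

$$\|Su-Sv\|^2\le\|u-v\|^2+\kappa\|(I-S)u-(I-S)v\|^2,\quad \forall u,v\in C. \tag{1.1}$$

Its fixed point set is written $F(S)$. The value $\kappa=0$ gives the nonexpansive mappings. For $\phi:C\times C\to\mathbb R$ and $B:C\to H$, the equilibrium problem and the variational inequality have the solution sets

$$\begin{aligned}EP(\phi)&=\{p\in C:\phi(p,v)\ge0,\ \forall v\in C\},\\ \mathrm{VI}(C,B)&=\{p\in C:\langle Bp,v-p\rangle\ge0,\ \forall v\in C\}.\end{aligned} \tag{1.2}$$

For $\xi>0$, the mapping $B$ is $\xi$-*inverse strongly monotone* when $\langle Bu-Bv,u-v\rangle\ge\xi\|Bu-Bv\|^2$ on $C$. A bounded linear operator $A$ is *strongly positive* with coefficient $\overline\gamma>0$ when $\langle Au,u\rangle\ge\overline\gamma\|u\|^2$ on $H$.

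Moudafi's viscosity method [1] uses a contraction $f$ to select one fixed point of a nonexpansive mapping $T$. In 2006, Marino and Xu [2] extended it to

$$x_{n+1}=\varepsilon_n\gamma f(x_n)+(I-\varepsilon_nA)Tx_n. \tag{1.3}$$

In 2012, Wang [3] sought a common point of the sets (1.2) and the fixed point sets of infinitely many strict pseudocontractions. The scheme starts from $x_1\in H$ and reads

$$\begin{gathered}
z_n\in C,\qquad \phi(z_n,v)+\frac1{\lambda_n}\langle v-z_n,z_n-x_n\rangle\ge0,\quad\forall v\in C,\\
y_n=P_C(z_n-\mu_nBz_n),\qquad K_n=\alpha_nx_n+(1-\alpha_n)W_ny_n,\\
x_{n+1}=\varepsilon_n\gamma f(x_n)+\beta_nx_n+\big((1-\beta_n)I-\varepsilon_nA\big)K_n.
\end{gathered} \tag{1.4}$$

Here $P_C$ is the metric projection and $W_n$ is the mapping of Shimoji and Takahashi [4], recalled in (2.4). Theorem 3.1 of [3] asserts strong convergence under $0<\mu_n\le2\xi$, conditions (i) and (ii) of Theorem 3.1 below, and

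$$\lambda_n/\lambda_{n+1}\to1,\qquad |\alpha_{n+1}-\alpha_n|\to0,\qquad\alpha_n\to a. \tag{1.5}$$

These hypotheses are not sufficient. Remark 3.4 gives counterexamples with $a=1$, with $\lambda_n\to0$ and with $\mu_n\to0$. The argument in [3] tacitly uses $a<1$ at its formula (3.31) and a lower bound on $\mu_n$ at (3.42), and its Step 6 does not check that the weak limit is a common solution. We replace (1.5) by

$$\frac{\varepsilon_n}{(1-\alpha_n)\min\{\lambda_n^2,\mu_n\}}\longrightarrow0. \tag{1.6}$$

This follows from $\varepsilon_n\to0$ when $1-\alpha_n$, $\lambda_n$ and $\mu_n$ stay away from zero. We also read the misprint $\gamma<\overline\gamma/\gamma$ in [3] as $\gamma<\overline\gamma/\alpha$, where $\alpha$ is the contraction constant of $f$, as the proof there does.

The argument in [3] compares consecutive iteration maps, applies Suzuki's lemma [5], passes to the limit mapping $W=\lim W_n$, and ends with Xu's lemma [6]. Maingé's method [7] avoids such comparisons by treating monotone and nonmonotone error sequences separately. General principles in this spirit are due to He and Yang [8], Aoyama and Kohsaka [9], and Aoyama and Toyoda [10].

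The closest and simplest earlier argument known to us is that of Sulaver [11, Theorem 4.3]. It concerns a related scheme with $A=I$, resolvent parameters bounded below, and fixed forward steps strictly below the endpoint $2\xi$. It already dispenses with $W$. It estimates the residuals of composite operators, transfers them to a fixed resolvent, applies demiclosedness, and concludes by the two-case argument.

In this paper we shorten that route in two ways.

* We regard all the constraints as equilibrium problems. One application of Minty's argument then identifies the weak limit. No resolvent identity, estimate for compositions of averaged mappings, or separate demiclosedness principle is needed.
* We examine only the indices at which the desired recursion for the error fails. One weakly convergent subsequence shows that there are finitely many of them. This removes the case distinction and the auxiliary sequence of indices, and it covers the whole range (1.6) at once.

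The ingredients have precedents. The recursion (3.5) appears in the proof of [11, Theorem 3.1]. Pairs of inequalities like (3.7) and (3.9) are standard [8, 11], and the last lines of our proof are the usual proof of Xu's lemma. Our choice of indices is a variant of the known device of putting the residual, divided by $\varepsilon_n$, into the error term of that lemma; such a quotient occurs, for example, in [12]. Sharp thresholds for vanishing resolvent parameters are studied in [13] for an equilibrium problem and a single mapping, and we claim no priority for the part of (1.6) that concerns $\lambda_n$.

## 2. Preliminaries

The symbols $\to$ and $\rightharpoonup$ denote strong and weak convergence. For $u,v,q\in H$ and $t\in[0,1]$,

$$\|u-q\|^2-\|v-q\|^2=\|u-v\|^2+2\langle u-v,v-q\rangle, \tag{2.1}$$

$$\|tu+(1-t)v\|^2=t\|u\|^2+(1-t)\|v\|^2-t(1-t)\|u-v\|^2. \tag{2.2}$$

The projection onto a nonempty closed convex set $M$ is nonexpansive, and for $y\in M$,

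$$y=P_Mu\iff\langle u-y,y-v\rangle\ge0,\quad\forall v\in M. \tag{2.3}$$

Beyond this we use only Banach's contraction principle, the existence of weakly convergent subsequences of bounded sequences, and the weak closedness of closed convex sets.

Let $S_i:C\to C$ be $\kappa_i$-strict pseudocontractions, $i\ge1$. Choose $\theta_i\in[\kappa_i,1)$ and $t_i\in(0,1)$, put $S_i'=\theta_iI+(1-\theta_i)S_i$, and define self-mappings of $C$ by

$$U_{n,n+1}=I,\qquad U_{n,i}=t_iS_i'U_{n,i+1}+(1-t_i)I\quad(i=n,\dots,1),\qquad W_n=U_{n,1}. \tag{2.4}$$

The usual conditions on a bifunction $\psi:C\times C\to\mathbb R$ are that, for all $u,v,w\in C$:

(A1) $\psi(u,u)=0$;

(A2) $\psi(u,v)+\psi(v,u)\le0$;

(A3) $\limsup_{t\downarrow0}\psi(tw+(1-t)u,v)\le\psi(u,v)$;

(A4) $\psi(u,\cdot)$ is convex and lower semicontinuous.

If $\phi$ satisfies them and $\lambda_n>0$, the first line of (1.4) has exactly one solution $z_n$ [14, 15]. This only shows that the algorithm can be run. Our proof applies to any sequences satisfying (1.4) and does not use it.

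The first lemma is Minty's classical argument; compare [14, 16].

**Lemma 2.1.** *Let $\psi$ satisfy (A1)–(A4). Then $EP(\psi)$ is closed and convex. If $u_n\in C$, $u_n\rightharpoonup p$ and $\liminf_n\psi(u_n,v)\ge0$ for every $v\in C$, then $p\in EP(\psi)$.*

*Proof.* We show that

$$EP(\psi)=\{p\in C:\psi(v,p)\le0,\ \forall v\in C\}. \tag{2.5}$$

The inclusion $\subseteq$ follows from (A2). If $p$ belongs to the right side, $v\in C$ and $v_t=tv+(1-t)p$ with $0<t<1$, then

$$0=\psi(v_t,v_t)\le t\psi(v_t,v)+(1-t)\psi(v_t,p)\le t\psi(v_t,v),$$

so $\psi(p,v)\ge0$ by (A3). This proves (2.5), whose right side is closed and convex by (A4).

For the last assertion, $p\in C$, and $\psi(v,\cdot)$ is weakly lower semicontinuous by (A4). Hence $\psi(v,p)\le\liminf_n\psi(v,u_n)\le0$ by (A2), and (2.5) applies. □

If $G:C\to H$ is continuous and monotone, that is, $\langle Gu-Gv,u-v\rangle\ge0$ on $C$, then $\psi(u,v)=\langle Gu,v-u\rangle$ satisfies (A1)–(A4). So Lemma 2.1 applies to $\mathrm{VI}(C,G)$. This covers inverse strongly monotone mappings and, by the next lemma, the sets $F(S_i)$. The nonexpansiveness in that lemma is due to Browder and Petryshyn [17].

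**Lemma 2.2.** *Each $S_i'$ is nonexpansive, so that $I-S_i'$ is continuous and monotone. Moreover, $F(S_i)=F(S_i')=\mathrm{VI}(C,I-S_i')$.*

*Proof.* By (2.2) and (1.1),

$$\|S_i'u-S_i'v\|^2\le\|u-v\|^2-(1-\theta_i)(\theta_i-\kappa_i)\|(I-S_i)u-(I-S_i)v\|^2\le\|u-v\|^2.$$

Since $\theta_i<1$, we have $F(S_i)=F(S_i')\subseteq\mathrm{VI}(C,I-S_i')$. If $p$ lies in the last set, testing with $v=S_i'p$ gives $-\|p-S_i'p\|^2\ge0$. □

## 3. Main Results

**Theorem 3.1.** *Let $\phi$ satisfy (A1)–(A4), let $B:C\to H$ be $\xi$-inverse strongly monotone, and let $S_i$ and $W_n$ be as in (2.4). Suppose that*

$$\Omega=EP(\phi)\cap\mathrm{VI}(C,B)\cap\bigcap_{i=1}^\infty F(S_i)\ne\emptyset.$$

*Let $f:H\to H$ be a contraction with constant $\alpha\in(0,1)$, let $A$ be a strongly positive bounded linear operator with coefficient $\overline\gamma$, and let $0<\gamma<\overline\gamma/\alpha$. Let $\{x_n\}$ satisfy (1.4), where $\varepsilon_n,\beta_n,\alpha_n,\lambda_n\in(0,1)$, $0<\mu_n\le2\xi$, and*

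(i) *$\varepsilon_n\to0$ and $\sum_n\varepsilon_n=\infty$;*

(ii) *$0<\liminf_n\beta_n\le\limsup_n\beta_n<1$;*

(iii) *$\varepsilon_n=o\big((1-\alpha_n)\min\{\lambda_n^2,\mu_n\}\big)$.*

*Then $\{x_n\}$ converges strongly to the unique $q\in\Omega$ such that*

$$\langle(A-\gamma f)q,p-q\rangle\ge0,\quad\forall p\in\Omega. \tag{3.1}$$

*Equivalently, $q=P_\Omega(I-A+\gamma f)q$.*

*Proof.* **Step 1. The point $q$ exists and is unique.** Fix $\rho\in(\gamma\alpha,\overline\gamma)$ and put $\eta=\rho-\gamma\alpha$. Since $\|u-sAu\|^2\le(1-2s\overline\gamma+s^2\|A\|^2)\|u\|^2$ for $s>0$,

$$\|I-sA\|\le1-s\rho\quad\text{for all small }s>0. \tag{3.2}$$

By Lemmas 2.1 and 2.2, $\Omega$ is closed and convex. By (2.3), for every $s>0$ the solutions of (3.1) are exactly the fixed points of $P_\Omega(I-sA+s\gamma f)$. For small $s$ this mapping is a contraction with constant $1-s\eta$, so there is exactly one solution $q$. Taking $s=1$ gives the equivalent description.

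**Step 2. None of the moves $x_n\mapsto z_n\mapsto y_n\mapsto w_n:=W_ny_n$ increases the distance to $q$.**

Taking $v=q$ in (1.4) gives $\langle x_n-z_n,z_n-q\rangle\ge-\lambda_n\phi(z_n,q)\ge\lambda_n\phi(q,z_n)\ge0$. By (2.1),

$$\|x_n-q\|^2-\|z_n-q\|^2\ge\|x_n-z_n\|^2. \tag{3.3}$$

Put $b_n=Bz_n-Bq$. By (2.3) and $\langle b_n,z_n-q\rangle\ge\xi\|b_n\|^2$,

$$\frac1{\mu_n}\langle z_n-y_n,y_n-q\rangle\ge\langle Bz_n,y_n-q\rangle\ge\xi\|b_n\|^2-\langle b_n,z_n-y_n\rangle+\langle Bq,y_n-q\rangle.$$

Insert this in (2.1), use $1\ge\mu_n/(2\xi)$, and complete the square:

$$\|z_n-q\|^2-\|y_n-q\|^2\ge\frac{\mu_n}{2\xi}\|z_n-y_n-2\xi b_n\|^2+2\mu_n\langle Bq,y_n-q\rangle. \tag{3.4}$$

Both terms on the right are nonnegative, since $q\in\mathrm{VI}(C,B)$.

Finally, put $d_{n,i}=\|y_n-q\|^2-\|U_{n,i}y_n-q\|^2$ and $e_{n,i}=S_i'U_{n,i+1}y_n-y_n$, so that $U_{n,i}y_n-y_n=t_ie_{n,i}$. Since $S_i'$ is nonexpansive and fixes $q$, (2.2) gives

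$$d_{n,i}\ge t_id_{n,i+1}+t_i(1-t_i)\|e_{n,i}\|^2,\quad1\le i\le n. \tag{3.5}$$

As $d_{n,n+1}=0$, every $d_{n,i}$ is nonnegative. Thus

$$D_n:=\|x_n-q\|^2-\|w_n-q\|^2$$

is the sum of three nonnegative numbers: the left side of (3.3), the left side of (3.4), and $d_{n,1}$. In particular, $\|w_n-q\|$ and $\|K_n-q\|$ are at most $\|x_n-q\|$.

**Step 3. Two inequalities for $E_n:=\|x_n-q\|^2$.** With $g=(A-\gamma f)q$,

$$x_{n+1}-q+\varepsilon_ng=\varepsilon_n\gamma\big(f(x_n)-f(q)\big)+\beta_n(x_n-q)+\big((1-\beta_n)I-\varepsilon_nA\big)(K_n-q).$$

From now on, $n$ is so large that $\eta\varepsilon_n<1$ and (3.2) holds for $s=\varepsilon_n/(1-\beta_n)$. The last operator then has norm at most $1-\beta_n-\rho\varepsilon_n$, so

$$\|x_{n+1}-q+\varepsilon_ng\|\le(1-\eta\varepsilon_n)\|x_n-q\|. \tag{3.6}$$

It follows that $\|x_{n+1}-q\|\le\max\{\|x_n-q\|,\|g\|/\eta\}$. Hence $x_n$, $z_n$, $y_n$, $w_n$ and $K_n$ are bounded. Squaring (3.6) gives

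$$E_{n+1}\le(1-\eta\varepsilon_n)E_n-2\varepsilon_n\langle g,x_{n+1}-q\rangle. \tag{3.7}$$

Next, with $\sigma_n=(1-\alpha_n)(1-\beta_n)$,

$$x_{n+1}=(1-\sigma_n)x_n+\sigma_nw_n+\varepsilon_n\big(\gamma f(x_n)-AK_n\big). \tag{3.8}$$

By boundedness, (2.2) and $1-\sigma_n\ge\beta_n$,

$$\sigma_n\big(D_n+\beta_n\|x_n-w_n\|^2\big)\le E_n-E_{n+1}+O(\varepsilon_n). \tag{3.9}$$

**Step 4. Convergence.** Fix $\delta>0$. We claim that

$$E_{n+1}-\delta\le(1-\eta\varepsilon_n)(E_n-\delta)\quad\text{for all large }n. \tag{3.10}$$

Otherwise $E_{n+1}>(1-\eta\varepsilon_n)E_n+\eta\varepsilon_n\delta$ on an infinite set $J$ of indices. After shrinking $J$, we have $x_n\rightharpoonup p$ along $J$. Until the claim is proved, $n$ runs through $J$. By (3.7),

$$\langle g,x_{n+1}-q\rangle<-\eta\delta/2. \tag{3.11}$$

Also $E_n-E_{n+1}\le\eta\varepsilon_nE_n$, so (3.9), (ii) and (iii) give

$$D_n+\|x_n-w_n\|^2=O\Big(\frac{\varepsilon_n}{1-\alpha_n}\Big)=o\big(\min\{\lambda_n^2,\mu_n\}\big).$$

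We insert this in the estimates of Step 2. By (3.3), $\|x_n-z_n\|=o(\lambda_n)$. Since $d_{n,1}\to0$, induction on $i$ in (3.5) gives $d_{n,i}\to0$ and $e_{n,i}\to0$ for every fixed $i$. In particular, $w_n-y_n=t_1e_{n,1}\to0$. Together with $x_n-w_n\to0$ and (3.8), this shows that $z_n$, $y_n$ and $x_{n+1}$ differ from $x_n$ by $o(1)$ in norm, so they all converge weakly to $p$. Dividing (3.4) by $\mu_n$ now gives $Bz_n\to Bq$ and $\langle Bq,y_n-q\rangle\to0$.

Consequently, for every $v\in C$ and every fixed $i$ (with $n>i$),

$$\begin{aligned}
\phi(z_n,v)&\ge-\|v-z_n\|\,\|x_n-z_n\|/\lambda_n\to0,\\
\langle Bz_n,v-z_n\rangle&=\langle Bq,v-y_n\rangle+o(1)\to\langle Bq,v-q\rangle\ge0,\\
\|y_n-S_i'y_n\|&\le\|e_{n,i}\|+\|U_{n,i+1}y_n-y_n\|=\|e_{n,i}\|+t_{i+1}\|e_{n,i+1}\|\to0.
\end{aligned}$$

Lemma 2.1, applied to $\phi$ and to the bifunctions of $B$ and $I-S_i'$, yields $p\in\Omega$. But (3.11) gives $\langle g,p-q\rangle<0$, contrary to (3.1). This proves (3.10).

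By (i), $\prod_{n\ge N}(1-\eta\varepsilon_n)=0$ for large $N$. Iterating (3.10) therefore gives $\limsup_nE_n\le\delta$. As $\delta>0$ was arbitrary, $x_n\to q$. □

The following special case contains Wang's theorem for all nondegenerate parameters. It includes the endpoint $\mu_n=2\xi$ and does not require (1.5).

**Corollary 3.2.** *Theorem 3.1 remains true when (iii) is replaced by*

$$\limsup_n\alpha_n<1,\qquad\liminf_n\lambda_n>0,\qquad\liminf_n\mu_n>0. \tag{3.12}$$

*Proof.* Conditions (3.12) and (i) imply (iii). □

We finish by showing that a restriction such as (iii) cannot be avoided.

**Proposition 3.3.** *Let $\varepsilon_n,\beta_n,\alpha_n,\lambda_n\in(0,1)$ and $\mu_n\in(0,2\xi]$ satisfy (i) and (ii). Suppose that*

$$\text{(a)}\ \ (1-\alpha_n)\mu_n=O(\varepsilon_n)\qquad\text{or}\qquad\text{(b)}\ \ (1-\alpha_n)\lambda_n^2=O(\varepsilon_n).$$

*Then there are data on $H=C=\mathbb R^2$, satisfying all hypotheses of Theorem 3.1 other than (iii), for which $\Omega=\{0\}$ and $x_n\not\to0$.*

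*Proof.* Take $A=I$, $\overline\gamma=1$, $\gamma=\alpha=1/2$, $f\equiv(2,0)$, $x_1=(1,0)$, $\kappa_i=\theta_i=0$ and $t_i=1/2$. Let $S_i=I$ for $i\ge2$.

In case (a), take $\phi=0$, $S_1=I$ and $B=I/\xi$. Then $W_ny_n=(1-\mu_n/\xi)x_n$.

In case (b), take $B=0$ and $\phi(u,v)=\langle Ru,v-u\rangle$, where $R$ is the rotation through $\pi/2$. Let $S_1$ be the reflection in the first axis. Then $W_n$ is the orthogonal projection onto that axis, and

$$y_n=z_n=(I+\lambda_nR)^{-1}x_n=\frac{x_n-\lambda_nRx_n}{1+\lambda_n^2}.$$

Thus $W_ny_n=x_n/(1+\lambda_n^2)$ whenever $x_n$ lies on the first axis.

In both cases $\Omega=\{0\}$. By induction, $x_n=(s_n,0)$ and $K_n=(1-k_n)x_n$, where $k_n=O(\varepsilon_n)$ by (a) or (b). Hence

$$s_{n+1}-s_n=\varepsilon_n-\big(\varepsilon_n+(1-\beta_n-\varepsilon_n)k_n\big)s_n=\varepsilon_n\big(1+O(|s_n|)\big).$$

If $s_n\to0$, then $s_{n+1}-s_n\ge\varepsilon_n/2$ for large $n$. By (i) this forces $s_n\to\infty$, a contradiction. □

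**Remark 3.4.** Let $\xi=1$, $\varepsilon_n=1/(n+1)$ and $\beta_n=1/2$. Set one of $1-\alpha_n$, $\lambda_n$, $\mu_n$ equal to $\varepsilon_n$ and the other two equal to $1/2$. Each of these three choices satisfies all the printed conditions of [3, Theorem 3.1], and Proposition 3.3 applies to each. So the printed statement is false, and none of the three conditions in (3.12) can be omitted, even under (1.5).

More generally, assume (i) and (ii), and suppose that the quotients $\varepsilon_n/((1-\alpha_n)\lambda_n^2)$ and $\varepsilon_n/((1-\alpha_n)\mu_n)$ have limits in $[0,\infty]$. Theorem 3.1 and Proposition 3.3 then show that (iii) is necessary and sufficient for convergence to $q$ for all admissible data. We do not claim necessity when these quotients oscillate.

## References

[1] A. Moudafi, "Viscosity approximation methods for fixed-points problems," *Journal of Mathematical Analysis and Applications*, vol. 241, pp. 46–55, 2000.

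[2] G. Marino and H.-K. Xu, "A general iterative method for nonexpansive mappings in Hilbert spaces," *Journal of Mathematical Analysis and Applications*, vol. 318, pp. 43–52, 2006.

[3] A. Wang, "Viscosity approximation methods for equilibrium problems, variational inequality problems of infinitely strict pseudocontractions in Hilbert spaces," *Journal of Applied Mathematics*, vol. 2012, Article ID 150145, 2012.

[4] K. Shimoji and W. Takahashi, "Strong convergence to common fixed points of infinite nonexpansive mappings and applications," *Taiwanese Journal of Mathematics*, vol. 5, pp. 387–404, 2001.

[5] T. Suzuki, "Strong convergence of Krasnoselskii and Mann's type sequences for one-parameter nonexpansive semigroups without Bochner integrals," *Journal of Mathematical Analysis and Applications*, vol. 305, pp. 227–239, 2005.

[6] H.-K. Xu, "An iterative approach to quadratic optimization," *Journal of Optimization Theory and Applications*, vol. 116, pp. 659–678, 2003.

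[7] P.-E. Maingé, "Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization," *Set-Valued Analysis*, vol. 16, pp. 899–912, 2008.

[8] S. He and C. Yang, "Solving the variational inequality problem defined on intersection of finite level sets," *Abstract and Applied Analysis*, vol. 2013, Article ID 942315, 2013.

[9] K. Aoyama and F. Kohsaka, "Viscosity approximation process for a sequence of quasinonexpansive mappings," *Fixed Point Theory and Applications*, vol. 2014, article 17, 2014.

[10] K. Aoyama and M. Toyoda, "Approximation of common fixed points of strongly nonexpansive sequences in a Banach space," arXiv:1804.10757.

[11] E. Sulaver, "Strong viscosity convergence and weight-dependent rates for countable $W$-mapping systems," arXiv:2612.42517.

[12] V. Colao and K. R. Foglia, "On the convergence of HalpernSGD," arXiv:2601.18906.

[13] "Sharp vanishing-resolvent thresholds for viscosity equilibrium and split fixed-point iterations," arXiv:2612.09454.

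[14] E. Blum and W. Oettli, "From optimization and variational inequalities to equilibrium problems," *The Mathematics Student*, vol. 63, pp. 123–145, 1994.

[15] P. L. Combettes and S. A. Hirstoaga, "Equilibrium programming in Hilbert spaces," *Journal of Nonlinear and Convex Analysis*, vol. 6, pp. 117–136, 2005.

[16] G. J. Minty, "Monotone (nonlinear) operators in Hilbert space," *Duke Mathematical Journal*, vol. 29, pp. 341–346, 1962.

[17] F. E. Browder and W. V. Petryshyn, "Construction of fixed points of nonlinear mappings in Hilbert space," *Journal of Mathematical Analysis and Applications*, vol. 20, pp. 197–228, 1967.
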